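# Convergence of Closed Macroscopic Laws in Disordered Spin Systems: the SK Model

Claude

*Autonomous unpublished manuscript*

PACS: 75.10N, 05.20, 02.50

**Abstract.** We prove that the closure procedure of Coolen and Sherrington, known as dynamical replica theory, converges to the true Glauber dynamics of the Sherrington–Kirkpatrick model as its list of order parameters is enlarged. The order parameters form one explicit hierarchy, graded by depth, which begins with the joint spin-field distribution. Finite lists of depth $k$ predict that distribution at time $t$ with accuracy $(Kt)^k/k!$. This holds on bounded time intervals, at every positive temperature, and for all initial states, including those that depend on the disorder. No finite depth is exact: in zero field and at short times, the best worst-case error at depth $k$ is $\exp[-\Theta(k\log k)]$. At high temperature the canonical form of the closure converges uniformly in time. The proof also establishes dynamical TAP equations for every initial state.

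---

The dynamics of a mean-field spin glass can be described in two ways. The first leads to equations with memory for two-time correlation and response functions. Rigorous versions go back to Ben Arous and Guionnet [1] for soft spins and Grunwald [2] for Glauber dynamics; see [3,4] for recent work on Ising spins. Initial states that depend on the disorder require further arguments, which Dembo and Subag [5] have given for Gibbs-type states of spherical models. The second description uses only functions of the present configuration. It has no memory, but consists of an infinite hierarchy of equations.

Coolen and Sherrington (CS) [6] cut this hierarchy by spreading probability evenly over the configurations that share the values of a few observables. Coolen and Franz [7] tested the procedure on a linear Langevin model and found it useful but inexact. Coolen, Laughton and Sherrington [8] then retained the whole joint distribution $D(\varsigma,h)$ of spins and local fields, and obtained close agreement with simulations. They noted that their theory is exact if $D$ obeys any closed self-averaging law, and left open whether it does. Nishimori and Yamana [9] argued from a high-temperature expansion that equipartition fails microscopically. An autonomous equation for $D$ was later put forward in [10] (see the caveat in [3]), and successively finer closures were studied for a diluted ferromagnet in [11]. To our knowledge, it has not been shown for any non-linear spin glass that such refinements converge.

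In this letter we settle the convergence question for the Sherrington–Kirkpatrick (SK) model. We first solve the dynamics from an arbitrary initial state (Theorem 1). We then show that the CS closures converge to this solution, factorially fast in their depth (Theorem 2). Next we show that the rate has the right order, and that neither $D$ nor any other finite depth obeys a closed law valid for all initial states (Theorem 3). Finally we treat long times (Theorem 4).

---

We take $N$ Ising spins with local fields $h=J\sigma$. The matrix $J$ is symmetric, with zero diagonal and independent $\mathcal N(0,1/N)$ entries above it. Each spin is refreshed at rate one, and then takes the value $\pm1$ with probability $\frac12[1\pm b(h_i)]$. Here $b(y)=\tanh\beta(y+\theta)$ and $0<\beta<\infty$. The generator is

$$LF=\sum_j c_j\nabla_jF,\qquad c_j=c(\sigma_j,h_j),\qquad c(\varsigma,y)=\tfrac12[1-\varsigma b(y)],\tag{1}$$

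where $\nabla_jF$ is the change in $F$ when spin $j$ is flipped. We write $\mathbb E_\sigma$ for the average over the dynamics started at $\sigma$, with $J$ fixed.

For $v\in\mathbb R^N$ put $\langle v\rangle=N^{-1}\sum_iv_i$ and $\|v\|=\langle v^2\rangle^{1/2}$. We wish to predict the integrals of $D$,

$$f=\langle\varphi(\sigma,h)\rangle,\tag{2}$$

with $\varphi$ smooth and bounded together with all its derivatives. The magnetization is of this form. The energy per spin is a uniform limit of such observables when $\|J\|_{\rm op}$ is bounded.

Fix a time horizon $T$. The letter $K$ denotes constants that depend only on $\beta,\theta,T$ and the observable being predicted. Lemma 1 below provides sets $\mathcal J_N$ of matrices, of probability tending to one, on which $\|J\|_{\rm op}\le3$. We always take $J\in\mathcal J_N$. A term $o(1)$ vanishes as $N\to\infty$, **uniformly in $J\in\mathcal J_N$, in all $2^N$ configurations, and in times up to $T$**.

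The exact solution is built from a single spin. Its *data* $x=(z,C,R)$ consist of a continuous function $z(t)$, a continuous positive semidefinite kernel $C(t,s)$, and a continuous kernel $R(t,s)$ on $s\le t$. Let $\eta$ be a centred Gaussian process with covariance $C$. A spin $S$ starts at $\varsigma$ and is refreshed as above in the field

$$H(t)=z(t)+\eta(t)+(RS)(t),\qquad (RS)(t)=\int_0^tR(t,s)S(s)\,ds.\tag{3}$$

This defines the following functions of $(\varsigma,x)$:

$$\begin{gathered}\mu(t)=\mathbb ES(t),\qquad Q(t,s)=\mathbb ES(t)S(s),\qquad\kappa=Q-\mu\otimes\mu,\\ A(t,s)=\frac{\delta\mu(t)}{\delta z(s)},\qquad \Phi(t)=\mathbb E\varphi(S(t),H(t)).\end{gathered}\tag{4}$$

Given $(J,\sigma)$, start from $m^{-1}(t)=m^0(t)=\sigma$ and $C^0=R^0=0$, and iterate

$$\begin{gathered}z^k=Jm^k-R^km^{k-1},\qquad x_i^k=(z_i^k,C^k,R^k),\\ m^{k+1}=\mu,\qquad C^{k+1}=\langle\kappa\rangle,\qquad R^{k+1}=\langle A\rangle,\qquad G^{k+1}=\langle\Phi\rangle,\end{gathered}\tag{5}$$

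where at site $i$ the functions (4) are evaluated at $(\sigma_i,x^k_i)$.

**Theorem 1.** *For every $k\ge1$ and $t\le T$,*

$$\|\mathbb E_\sigma\sigma(t)-m^k(t)\|+\mathbb E_\sigma|f(\sigma(t))-G^k(t)|\le\frac{(Kt)^k}{k!}+o(1).$$

The fixed-point equations of (5) are dynamical TAP equations. Equations of this kind were derived non-rigorously for related models in [12], and a single-spin process like (3) appears in [4]. The delayed reaction term $R^km^{k-1}$ follows Bolthausen's static iteration [13].

---

To formulate the closure we need order parameters. We obtain them by sorting the sites into bins, measuring the field that each bin exerts, and sorting again.

The *bins* of depth $0$ are the two vectors $a_i=1\{\sigma_i=\varsigma\}$. If $a$ is a bin of depth at most $k$, then $Ja$ is a *field* of depth at most $k+1$. We also count $h$ as a field of depth $1$. If $u=(u^1,\dots,u^n)$ are fields of depth at most $k$, then

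$$a_i=1\{\sigma_i=\varsigma\}\,e^{-p|u_i-q|^2},\qquad p\in\mathbb N,\quad q\in\mathbb Q^n,\tag{6}$$

is a bin of depth at most $k$. An *order parameter* is the average $\langle a\rangle\in[0,1]$ of a bin. This countable family does not depend on $\beta$, $\theta$ or $T$. For $u=h$ it gives the smoothed values of $D$.

For a finite list $\Omega=(\Omega_1,\dots,\Omega_\ell)$ and a width $\delta>0$, define the shell

$$\Sigma(\omega)=\{(J,\sigma):\ J\in\mathcal J_N,\ |\Omega(J,\sigma)-\omega|_\infty\le\delta\}.$$

The closed equation is

$$\frac{d\omega}{dt}=\text{average of }L\Omega\text{ over }\Sigma(\omega).\tag{7}$$

CS average uniformly over $\sigma$ and then over the disorder. We allow any weights. A *closed flow* is an absolutely continuous path in $[0,1]^\ell$ that satisfies (7), at almost every time, for some probability measure on the shell.

**Theorem 2.** *Let $f$ be as in (2), let $k\ge1$ and let $\epsilon>0$. There are a finite list $\Omega^*$ of depth at most $k$, and constants $\delta_0,N_0>0$, with the following property. Suppose that $\Omega$ contains $\Omega^*$, that $\delta\le\delta_0$ and $N\ge N_0$, and that $\omega$ is a closed flow on $[0,t]$ with $t\le T$. Then for all $(J,\sigma)\in\Sigma(\omega(0))$ and $(J',\sigma')\in\Sigma(\omega(t))$,*

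$$\mathbb E_\sigma\big|f(J,\sigma(t))-f(J',\sigma')\big|\le\frac{(Kt)^k}{k!}+\epsilon.\tag{8}$$

*The same holds when $f$ is any order parameter, with $(Kt)^k/k!$ replaced by a sequence tending to zero as $k\to\infty$.*

The theorem applies as long as the flow exists, which requires non-empty shells. Theorem 4 below treats the canonical form of (7), which has a unique solution for all time.

---

The idea of the proof is to find a function $G(t,\Omega)$ that nearly solves the backward equation $\partial_tG=LG$ at *every* configuration. Then $G(t-s,\cdot)$ is nearly conserved in $s$, both by the true dynamics and by any closed flow. We need three lemmas.

A *word* of length $n$ is a product $w=B_0JB_1\cdots JB_n$, where the $B_r$ are diagonal with entries in $[-1,1]$. We evaluate words in the Fock space $\bigoplus_{n\ge1}(\mathbb R^N)^{\otimes n}$ of free probability [14]. Diagonal matrices act on the first tensor factor, $V$ is the inclusion of $\mathbb R^N$, and $U\xi=N^{-1/2}\mathbf 1\otimes\xi$. Thus

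$$U^*BU=\langle B\rangle,\qquad U^*BV=0,\tag{9}$$

where $\langle B\rangle=N^{-1}{\rm Tr}\,B$. Let $\hat w$ be $w$ with $J$ replaced by $U+U^*$, and put $\Delta(w)=V^*\hat wV$. By (9) this is a diagonal matrix, given by a sum over non-crossing pairings of the letters $J$.

**Lemma 1.** *There are sets $\mathcal J_N$, of probability tending to one, on which $\|J\|_{\rm op}\le3$ and, for each $n$,*

$$N^{-1}\sum_{ij}[w-\Delta(w)]_{ij}^4=o(1)$$

*uniformly over all words of length $n$. In particular, the $B_r$ may depend on $J$ and $\sigma$.*

*Proof.* We combine concentration with a net, as is done for random unitaries in [15]. Fix the $B_r$ and call the left side $Y$. Wick's formula gives $\mathbb Ew_{ij}=\Delta(w)_{ij}+O(1/N)$, since only non-crossing pairings contribute at leading order. In the variables $\sqrt NJ_{ab}$, the gradient of $w_{ij}$ has norm at most $2nN^{-1/2}\|J\|_{\rm op}^{n-1}$. The Gaussian Poincaré inequality in $L^4$ therefore gives $\mathbb EY=O(1/N)$.

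On the convex set $\|J\|_{\rm op}\le3$, the matrix $w-\Delta(w)$ has bounded norm, so $|dY|\le O(N^{-1/2})\|dJ\|_{\rm HS}$. Hence $Y$ is $O(1/N)$-Lipschitz there in the variables $\sqrt NJ_{ab}$. Apply Gaussian concentration to a Lipschitz extension, whose median tends to zero. For each $\epsilon>0$ there is then $\gamma>0$ such that, for large $N$,

$$\mathbb P(Y>\epsilon,\ \|J\|_{\rm op}\le3)\le 2e^{-\gamma N^2}.$$

On the same set $Y$ is $O(1)$-Lipschitz in the $B_r$ for the supremum norm, and these matrices have nets of size $e^{O(N)}$. Take a union bound, and let $n\to\infty$ and $\epsilon\to0$ sufficiently slowly. ∎

For a vector $v(\sigma)$, let $\nabla v$ be the matrix with entries $(\nabla v)_{ij}=\nabla_jv_i$. Since $Lv$ is this matrix applied to $(c_j)$, we have $\|Lv\|\le\|\nabla v\|_{\rm op}$. Constants $K'$ may depend on the lists and functions in use, but not on $N$, $J$ or $\sigma$. We call a matrix $M$ *negligible* if $\|M\|_{\rm op}\le K'$ and $N^{-1}\sum_{ij}M_{ij}^2=o(1)$.

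**Lemma 2.** *Fix finite lists $u$ of fields and $\Omega$ of order parameters.*

*(a) If $v_i=\psi(\sigma_i,u_i,\Omega)$, then $\|\nabla v\|_{\rm op}\le K'[\psi]$, with $K'$ depending only on the lists. Here $[\psi]$ is the supremum of $|\psi(+,\cdot)-\psi(-,\cdot)|$ and of the first and second derivatives of $\psi$.*

*(b) For every bin or field $v$, we have $\|\nabla v\|_{\rm op}\le K'$ and $N^{-1}\sum_{i\ne j}(\nabla_jv_i)^4=o(1)$. Also $\sum_j|\nabla_j\Omega|^2\le K'/N$.*

*Proof.* Suppose that (b) holds for the given lists. For $j\ne i$,

$$\nabla_jv_i=\partial_u\psi\cdot\nabla_ju_i+[\psi]\,O\big(|\nabla_ju_i|^2+|\nabla_j\Omega|\big),$$

and the diagonal entries are at most $K'[\psi]$. The first term is a sum of products of a diagonal matrix with some $\nabla u^r$. The matrix $|\nabla_ju_i|^2$ has bounded row and column sums, and hence bounded norm. The matrix with entries $|\nabla_j\Omega|$ has bounded Hilbert–Schmidt norm. This proves (a) for those lists.

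We prove (b) by induction on the depth. We add the claim that $\nabla v$ is a combination of boundedly many words, with bounded coefficients, plus a negligible matrix. For a bin this follows from the display, in which $\Omega$ is now absent; the diagonal entries are absorbed in a word of length zero. For a field it follows from $\nabla(Ja)=J\nabla a$. Lemma 1 then gives the fourth-power estimate. Finally, $\sum_j(\nabla_j\langle a\rangle)^2\le N^{-1}\|\nabla a\|_{\rm op}^2$. ∎

A dot will denote the derivative under a common shift of all time arguments. We also write $\Psi^\flat(\varsigma,x)=\Psi(-\varsigma,x)-\Psi(\varsigma,x)$.

**Lemma 3.** *Let $\Psi$ be one of $\mu(t),Q(t,s),A(t,s),\Phi(t)$, with $s\le t\le T$. Let $\nu$ be Lebesgue measure on $[0,t]$, plus a unit mass at $s$ in the case of $A$ and at $t$ in the case of $\Phi$.*

*(a) $\Psi$ is smooth on the convex set of data, for the supremum norm. It and each of its derivatives are bounded uniformly in $x$. Moreover $\partial_z^2\Psi[\zeta,\zeta]=2\partial_C\Psi[\zeta\otimes\zeta]$, and the derivative in a direction $(\zeta,\gamma,\varrho)$ satisfies*

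$$|\Psi'[\zeta,\gamma,\varrho]|\le K\!\int\!\Big(|\zeta(r)|+|\gamma(r,r)|+\int\!|\gamma(r,r')|\,\nu(dr')+\int_0^r\!|\varrho(r,r')|\,dr'\Big)\nu(dr).\tag{10}$$

*(b) If $C(0,0)=0$ and $\dot x$ exists and is continuous, then $\dot\Psi$ exists and is continuous, and*

$$\dot\Psi=\Psi'\big[\dot z+\varsigma R(\cdot,0),\ \dot C,\ \dot R\big]+c(\varsigma,z(0))\,\Psi^\flat.\tag{11}$$

*Proof.* Let $\mathbb E_0$ refer to a spin refreshed by fair coins, independently of $\eta$. For a functional $F$ of the process up to time $t$,

$$\mathbb EF=\mathbb E_0\Big[F\prod_{\tau\le t}\big(1+S(\tau)b(H(\tau))\big)\Big],$$

where $\tau$ runs over the refresh times. By Mecke's formula for the Poisson process, $A(t,s)$ has the same representation with $F=S(t)$ and one extra refresh at $s$, whose factor is $S(s)b'(H(s))$.

Fix a spin path with $n$ refreshes. The integrand is a smooth function of at most $n+1$ values of $H$, and its partial derivatives of any fixed order are $O(2^n)$. Varying $z$ or $R$ translates these values. Varying $C$ in the direction $\gamma$ applies $\frac12\sum\gamma(\tau,\tau')\partial_{H(\tau)}\partial_{H(\tau')}$ under the Gaussian average. Averaging over the Poisson times gives (a).

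For (b), shift all times by $\lambda>0$ and condition on the refreshes in $[0,\lambda]$. With probability $e^{-\lambda}$ there are none. The later process then starts from $\varsigma$, with shifted kernels and with $z$ replaced by

$$z(\lambda+\cdot)+\varsigma\int_0^\lambda R(\lambda+\cdot,r)\,dr.$$

With probability $\lambda+O(\lambda^2)$ there is one refresh. Its field tends to $z(0)$ as $\lambda\to0$, because $C(0,0)=0$. It therefore contributes $\lambda[\Psi+c(\varsigma,z(0))\Psi^\flat]+o(\lambda)$. This gives (11) as a right derivative. The right side is continuous in the times, so it is the derivative. ∎

---

We now construct the solution of the backward equation. Call a function of times, fields $u$ and values $\omega\in[0,1]^\ell$ *regular* if it and its dot derivative have continuous derivatives of all orders in $(u,\omega)$.

**Proposition.** *Let $f$ be as in (2). For $k\ge1$ and $\epsilon>0$ there are a finite list $\Omega$ of depth at most $k$ and a regular function $G(t,\omega)$, both independent of $N$ and $J$, such that*

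$$|G(0,\Omega)-f|\le\epsilon+o(1),\qquad |LG(t,\Omega)-\dot G(t,\Omega)|\le K\frac{(Kt)^{k-1}}{(k-1)!}+\epsilon+o(1).\tag{12}$$

*Proof.* We run (5) with a small modification at each step, keeping the same symbols. For matrices put $\|M\|_4=[N^{-1}{\rm Tr}(MM^{\mathsf T})^2]^{1/4}$. This norm is $o(1)$ for negligible matrices.

Take $\epsilon\le1$. We write $X\approx Y$ if the difference is at most $K_k\epsilon+o(1)$, measured by $|\cdot|$ for numbers, $\|\cdot\|$ for vectors and $\|\cdot\|_4$ for matrices. We write $\lesssim$ for an inequality up to such an error. The constant $K_k$ may depend on the step but, unlike $K'$, **not on $\epsilon$**.

*Step 1: the effect of one flip.* Assume for each $j\le k$ that $m^j=\sum_\alpha F_\alpha(t,\Omega)a^\alpha$ is a finite combination of bins with regular coefficients. Assume that $C^j$ and $R^j$ are regular functions of $\Omega$, and that everything used has depth at most $j$. Assume also that $C^j$ is positive semidefinite, with $C^j(0,0)=0$, for every $\omega\in[0,1]^\ell$. These assumptions hold for $k=0$.

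Define $z=z^k$ and $x_i=x_i^k$ by (5). Then $z=\sum_\alpha Z_\alpha(t,\Omega)v^\alpha$, where each $v^\alpha$ is a bin or a field. Put $e_j=|\nabla_j\Omega|$ and

$$d_{ij}=\sup_{t\le T}|\nabla_jz_i(t)|\le K'\sum_\alpha\big(|\nabla_jv_i^\alpha|+|v_i^\alpha|e_j\big).$$

The product rule, Lemma 2 and $\|v^\alpha\|\le3$ give

$$\sum_je_j^2\le\frac{K'}N,\qquad \|\nabla z(t)\|_{\rm op},\ \sum_jd_{ij}^2,\ \sum_id_{ij}^2\ \le K',\qquad\frac1N\sum_{i\ne j}d_{ij}^4=o(1).\tag{13}$$

Write $\Psi_i=\Psi(\sigma_i,x_i)$. Lemma 3(a) gives, for $j\ne i$,

$$\nabla_j\Psi_i=\Psi_i'[\nabla_jx_i]+\partial_C\Psi_i[\nabla_jz_i\otimes\nabla_jz_i]+K'O(d_{ij}^3+d_{ij}e_j+e_j^2),\tag{14}$$

and on the diagonal

$$|\nabla_i\Psi_i-\Psi_i^\flat|\le K\int|\nabla_iz_i|\,d\nu+o(1).\tag{15}$$

Off the diagonal, $\nabla_j\Psi_i$ thus differs from $\partial_z\Psi_i[\nabla_jz_i]$ by $K'O(d_{ij}^2+e_j)$. By (13) this difference is a negligible matrix. By (10), $\partial_z\Psi_i$ has a bounded density with respect to $\nu$. It follows that $\|\nabla\Psi\|_{\rm op}\le K'$. The same bound holds for $\kappa$, which inherits the derivative bounds of $Q$ and $\mu$.

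*Step 2: the next iterate.* By Lemma 3, each $\psi\in\{\mu,\kappa,A,\Phi\}$ is a bounded regular function $\psi(\sigma_i,u_i,\Omega)$, for a list $u$ of $n$ fields of depth at most $k+1$. Let $\chi:\mathbb R^n\to[0,1]$ be smooth, compactly supported and equal to one near the origin. Put $\chi_i=\chi(u_i/\Lambda)$ and

$$\mathcal T\psi(\varsigma,u,\omega)=\frac{(p/\pi)^{n/2}}{P^{n}}\sum_{q\in P^{-1}\mathbb Z^n}\chi(q/\Lambda)\,\psi(\varsigma,q,\omega)\,e^{-p|u-q|^2}.$$

This is a finite combination of the bins (6). It is also a Riemann sum for a Gaussian convolution. As the integers $P$ and then $p$ tend to infinity, it converges to $\chi(u/\Lambda)\psi$ in the $C^2$ norm in $(u,\omega)$, uniformly in the times. So does its dot derivative.

We can therefore choose $\Lambda$, then $p$, then $P$, independently of $N$, so that

$$\begin{gathered}\|1-\chi\|\le\epsilon,\qquad\|(1-\chi)\nabla\psi\|_4\le\epsilon,\qquad\|\nabla\mathcal T\psi-\chi\nabla\psi\|_{\rm op}\le\epsilon,\\ |\mathcal T\psi-\chi\psi|\le\epsilon,\qquad|\mathcal T\dot\psi-\chi\dot\psi|\le\epsilon.\end{gathered}\tag{16}$$

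Here vectors multiply matrices as diagonal matrices. The first two bounds hold because $\chi_i\ne1$ at only a fraction $O(n/\Lambda^2)$ of the sites. For the third, write

$$\nabla(\chi\psi)-\chi\nabla\psi=\psi\nabla\chi+\nabla\psi\circ\nabla\chi.$$

Lemma 2(a) gives $\|\nabla\chi\|_{\rm op}\le K'/\Lambda$, and the entrywise product $\circ$ is submultiplicative in operator norm. Lemma 2(a) also controls $\nabla(\mathcal T\psi-\chi\psi)$.

Now set

$$m^{k+1}=\mathcal T\mu,\qquad C^{k+1}=\langle\mathcal T\kappa\rangle,\qquad R^{k+1}=\langle\mathcal TA\rangle,\qquad G^{k+1}=\langle\mathcal T\Phi\rangle.$$

The assumptions of Step 1 persist. In particular, $C^{k+1}$ is a non-negative combination of covariance kernels that vanish at $(0,0)$. By (16), we have $|m^k|\le2$ and $|R^k|\le K$ for all $k$, and

$$m^k(0)\approx\sigma,\qquad z^k(0)\approx h,\qquad G^{k+1}(0)\approx f.\tag{17}$$

*Step 3: two cavity identities.* Put $\Gamma[v]_i(t,s)=\sum_jc_j\nabla_jv_i(t)\nabla_jv_i(s)$. We claim that

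$$\big\langle(\nabla_iz_i^k(t))^4\big\rangle^{1/4}\approx0,\qquad\Gamma[z^k](t,s)\approx\big\langle\Gamma[m^k](t,s)\big\rangle\,\mathbf 1.\tag{18}$$

In words, a spin does not affect its own $z_i$, and the other spins inject the same noise covariance at every site.

Let $A^{k+1}(t,s)$ and $B^{k+1}(t)$ be the diagonal matrices formed from $A$ and $\mu^\flat$ at $(\sigma_i,x_i^k)$. Put $A^0=0$ and $\mathsf M^{-1}=\mathsf M^0=-2\,{\rm diag}(\sigma)$. With time integrals understood as in (3), define

$$\mathsf Z^k=J\mathsf M^k-\langle A^k\rangle\mathsf M^{k-1},\qquad\mathsf M^{k+1}=B^{k+1}+A^{k+1}\mathsf Z^k.$$

These matrices are integrals of words of bounded length, against measures of total variation at most $K_k$. Lemma 1 therefore applies to them and to their products. In Fock space,

$$\hat{\mathsf Z}^kV=U\hat{\mathsf M}^kV.\tag{19}$$

For $k=0$ this follows from (9). If it holds for $k$, then

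$$U^*\hat{\mathsf M}^{k+1}V=U^*A^{k+1}U\hat{\mathsf M}^kV=\langle A^{k+1}\rangle\hat{\mathsf M}^kV,$$

which cancels the reaction term and gives (19) for $k+1$. Consequently, for every diagonal $B$,

$$\Delta(\mathsf Z^k(t))=0,\qquad\Delta\big(\mathsf Z^k(s)^{\mathsf T}B\,\mathsf Z^k(t)\big)=\langle B\rangle\,\Delta\big(\mathsf M^k(s)^{\mathsf T}\mathsf M^k(t)\big).\tag{20}$$

We show by induction that $\nabla m^k\approx\mathsf M^k$ and $\nabla z^k\approx\mathsf Z^k$. The first relation is exact for $k=0$. If it holds up to $k$, the second follows from (5), since $R^k\approx\langle A^k\rangle$ and the terms containing $\nabla_jR^k$ are negligible. Lemma 1 and (20) then give the first part of (18). Inserting this in (15), and using (14) and (16), we obtain

$$\nabla m^{k+1}\approx\chi\nabla\mu\approx\nabla\mu\approx B^{k+1}+A^{k+1}\nabla z^k\approx\mathsf M^{k+1}.\tag{21}$$

This closes the induction.

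For the second part of (18), let $\mathsf c={\rm diag}(c_j)$. Then $\Gamma[v](t,s)$ is the diagonal of $\nabla v(t)\,\mathsf c\,\nabla v(s)^{\mathsf T}$. By Hölder's inequality for Schatten norms, we may replace $\nabla z^k$ and $\nabla m^k$ by $\mathsf Z^k$ and $\mathsf M^k$. Cyclicity of the trace, Lemma 1 and (20) give

$$N^{-1}{\rm Tr}\big[B\,\mathsf Z^k(t)\,\mathsf c\,\mathsf Z^k(s)^{\mathsf T}\big]=\langle B\rangle\,N^{-1}{\rm Tr}\big[\mathsf M^k(t)\,\mathsf c\,\mathsf M^k(s)^{\mathsf T}\big]+o(1),$$

uniformly over bounded diagonal $B$. Take for $B$ the diagonal of $\mathsf Z^k(t)\,\mathsf c\,\mathsf Z^k(s)^{\mathsf T}$ minus the normalized trace on the right. Then $\langle B^2\rangle=o(1)$, which proves (18).

*Step 4: the errors contract.* Define

$$\begin{aligned}\mathcal E_m^k&=Lm^k-\dot m^k,&\mathcal E_C^k&=LC^k-\dot C^k+\langle\Gamma[m^k]\rangle,\\ \mathcal E_R^k&=LR^k-\dot R^k,&\mathcal E_z^k&=Lz^k-\dot z^k-R^k(\cdot,0)\,\sigma.\end{aligned}$$

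Multiply (14) by $c_j$, sum over $j\ne i$, and add the diagonal term from (15). The remainders vanish in $\|\cdot\|$ by (13), since

$$\Big(\sum_{j\ne i}d_{ij}^3\Big)^2\le K'\sum_{j\ne i}d_{ij}^4,\qquad\sum_jd_{ij}e_j\le K'N^{-1/2}.$$

By (10) and (18), we may restore the terms $j=i$ in the sums and replace $\Gamma[z^k]$ by $\langle\Gamma[m^k]\rangle$. Hence, as vectors indexed by $i$,

$$L\Psi_i\approx\Psi_i'\big[Lz_i^k,\ LC^k+\langle\Gamma[m^k]\rangle,\ LR^k\big]+c_i\Psi_i^\flat.$$

Subtract (11) and use $z^k(0)\approx h$. This gives the central identity

$$L\Psi-\dot\Psi\approx\Psi'\big[\mathcal E_z^k,\ \mathcal E_C^k,\ \mathcal E_R^k\big].\tag{22}$$

The time derivative of $Rm$ is $\dot Rm+R\dot m+R(\cdot,0)m(0)$. In the product rule for $L(Rm)$, the cross term $\sum_jc_j\nabla_jR\,\nabla_jm$ is $o(1)$ by Lemma 2. Together with (17), this gives

$$\mathcal E_z^k\approx J\mathcal E_m^k-\mathcal E_R^km^{k-1}-R^k\mathcal E_m^{k-1}.$$

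Put $\rho_{-1}=0$ and

$$\rho_k(t)=\sup_{s\le t}\Big\{\|\mathcal E_m^k(s)\|+\sup_{r\le s}|\mathcal E_C^k(s,r)|+\int_0^s|\mathcal E_R^k(s,r)|\,dr\Big\},\qquad\bar\rho_k(t)=\rho_k(t)+\int_0^t\rho_{k-1}.$$

Then $\|\mathcal E_z^k(t)\|\lesssim K\bar\rho_k(t)$. From (10) and (22),

$$\|L\Psi-\dot\Psi\|\lesssim K\int\bar\rho_k\,d\nu,\tag{23}$$

with $K$ independent of $k$ and $\epsilon$.

By (16) and (21), the next errors are

$$\mathcal E_m^{k+1}\approx\chi(L\mu-\dot\mu),\qquad\mathcal E_R^{k+1}\approx\langle\chi(LA-\dot A)\rangle,\qquad\mathcal E_C^{k+1}\approx\langle\chi(L\kappa-\dot\kappa+\Gamma[\mu])\rangle.$$

For the last one, the product rule gives the exact identity

$$L\kappa-\dot\kappa+\Gamma[\mu]=(LQ-\dot Q)-(L\mu-\dot\mu)\otimes\mu-\mu\otimes(L\mu-\dot\mu).$$

Now apply (23). For $\mu$ and $Q$ the measure $\nu$ has no atom. For $A$, the position of the atom is integrated over in the definition of $\rho_{k+1}$. Therefore

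$$\rho_{k+1}(t)\lesssim K\int_0^t\Big(\rho_k(s)+\int_0^s\rho_{k-1}\Big)ds.$$

Since $\rho_0\le6$, induction gives, with a larger $K$,

$$\rho_k(t)\lesssim6\,(Kt)^k/k!.\tag{24}$$

Apply (23) to $\Phi$ at step $k-1$, and use (16) and (17). After rescaling $\epsilon$, this proves (12) with $G=G^k$. ∎

*Proof of Theorem 1.* Apply Dynkin's formula to $G(t-s,\Omega(\sigma(s)))$. By Lemma 2 its martingale part has variance $O(1/N)$. Thus (12) gives

$$\mathbb E_\sigma|f(\sigma(t))-G(t,\Omega(\sigma))|\le(Kt)^k/k!+(1+T)\epsilon+o(1).\tag{25}$$

Likewise (17) and (24) give $\|\mathbb E_\sigma\sigma(t)-m^k(t)\|\lesssim(Kt)^k/k!$ for the modified iterates. By (10), (16) and induction, the modified iterates differ from those of (5) by at most $K_k\epsilon$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

*Proof of Theorem 2.* Take for $\Omega^*$ the list in the Proposition. Lemma 2 gives $|L\Omega^*|\le K'$ and $LG=\partial_\omega G\cdot L\Omega^*+O(1/N)$. Along a closed flow we therefore have, for almost every $s$,

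$$\frac d{ds}G(t-s,\omega(s))=\text{shell average of }(LG-\dot G)(t-s,\Omega^*)+K'O(\delta+1/N).$$

Integrate in $s$ and use (12). At the two ends, replacing $\omega$ by the order parameters of a point in its shell costs $K'\delta$. Comparison with (25) gives (8), after rescaling $\epsilon$.

It remains to treat a general order parameter $f=\langle a^n\rangle$. List the bins in its definition so that $a^0=\sigma$ and $a^r=\varphi_r(\sigma,Ja^0,\dots,Ja^{r-1})$ for $1\le r\le n$. Make $S,H,z,\eta$ vector-valued, with components $0,\dots,n$. The spin $S^0$ is refreshed in the field $H^0$ as before. The other components are passive, and in (3) we put

$$S^r(t)=\varphi_r\big(S^0(t),H^0(t),\dots,H^{r-1}(t)\big),$$

$$(RS)^r(t)=\int_0^tR_r(t,s)S^0(s)\,ds+\sum_{r'<r}W_{rr'}(t)S^{r'}(t).$$

The response $A=\partial_z\mu$ is an operator of this same form. So (5) makes sense, starting from $m^0=(\sigma,0,\dots,0)$. Give *rank* $r$ to component $r$ of a vector, to row $r$ of a response, and to a covariance entry whose larger index is $r$.

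Rank zero is the iteration already treated. An output of rank $r\ge1$ depends only on data of lower rank. The proof of Lemma 3 applies to such an output, because for a fixed spin path the integrand is again a smooth function of finitely many values of $z+\eta$. There are two changes. The measure $\nu$ has unit masses at all time arguments of the output, with variations of $W$ counted as atoms of $\varrho$. Also, the constants depend on a bound for the lower rows of $W$. By induction on the rank, these rows are bounded independently of $k$.

Steps 1–3 and the derivation of (23) use only Lemmas 1–3 and the form of (5), so they hold componentwise. By (23), the errors of rank $r\ge1$ at step $k+1$ are at most $K$ times those of lower rank at steps $k$ and $k-1$, up to $K_k\epsilon+o(1)$. Induction from (24) bounds all errors by a sequence tending to zero in $k$, again up to $K_k\epsilon+o(1)$.

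At time zero, the data $x^k$ give

$$H^r(0)=Jm^{k,r}(0)+\sum_{r'<r}W_{rr'}(0)\big[S^{r'}(0)-m^{k-1,r'}(0)\big].$$

Induction on $r$ shows that $m^{k,r}(0)\approx a^r$ and $H^r(0)\approx Ja^r$ for $k\ge2r$. Thus for $k\ge 2n$ the function $G=\langle m^{k,n}\rangle$ satisfies (12), with the factorial term replaced by a sequence tending to zero. The first part of the proof now applies. ∎

The full hierarchy therefore obeys an exact autonomous law. Let $\mathcal K\subset[0,1]^{\mathbb N}$ be the compact set of subsequential limits, as $N\to\infty$, of the sequence of all order parameters. By (25), the functions $G$ belonging to a given order parameter converge uniformly on $\mathcal K$ as their errors tend to zero. Their limits define continuous maps of $\mathcal K$ into itself, which form a semigroup by the Markov property. These maps do not depend on the sample $J$, which establishes the self-averaging assumed by CS for the full hierarchy.

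---

We next ask whether some finite depth is already exact. Put $g^0=\mathbf 1$, $g^1=J\mathbf 1$ and $g^{r+1}=Jg^r-g^{r-1}$.

**Theorem 3.** *Let $\theta=0$. There are $\gamma,t_0>0$, depending only on $\beta$, with the following property. Let $k\ge1$, $n=2k+1$ and $\sigma^\pm=\pm\,{\rm sign}(g^n)$.*

*(a) For every order parameter of depth at most $k$, $\Omega(\sigma^+)-\Omega(\sigma^-)\to0$ in probability.*

*(b) For $0<t\le t_0$, with probability tending to one,*

$$\mathbb E_{\sigma^+}\langle\sigma(t)\rangle=-\mathbb E_{\sigma^-}\langle\sigma(t)\rangle\ge\frac{(\gamma t)^n}{4\,n!}.$$

For any fixed list of depth at most $k$ and any $\delta>0$, the two states eventually share a shell. Every prediction made from that shell is wrong, for one of them, by at least the amount in (b). Together with Theorem 2, this identifies the best worst-case error at depth $k$ as $\exp[-\Theta(k\log k)]$.

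*Proof.* We use state evolution in the form given by Jones and Pesenti [16, Theorems 4.11, 4.14 and 4.18]. Call a finite rooted tree *planted* if its root has exactly one child. Attach independent standard Gaussians $Y_\tau$ to the planted trees. If $\tau$ consists of $n_j$ copies of distinct planted trees $\tau_j$, glued at the root, put

$$Y_\tau=\prod_j{\rm He}_{n_j}(Y_{\tau_j})/\sqrt{n_j!}.$$

These Hermite products form an orthonormal basis of $L^2$. Attaching a new root above the old one defines an isometry $I$ of $L^2$ onto the closed span of the Gaussians.

The cited theorems concern vectors obtained from $\mathbf 1$ by finitely many multiplications by $J$ and sitewise polynomials. They state that the joint empirical moments converge in probability to those of the random variables obtained by the same operations, with $J$ replaced by $I+I^*$. In particular $g^r$ corresponds to the path of length $r$ rooted at one end. We use the same symbols for vectors and their limits.

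Since $\|J\|_{\rm op}\le3$, approximation in $L^2$ extends this rule to Lipschitz maps and to ${\rm sign}(g^n)$, with convergence of empirical laws and second moments. It also covers (5), by induction. Indeed, (10) lets us replace the bounded kernels by their pointwise limits. It also lets us replace each $m^j$, which is $2$-Lipschitz in time, by its interpolation on a fine grid.

(a) A *leg* of a tree is the path from a leaf to its first ancestor that is a branch point or the root. Let $\mathcal H_d$ be the closed span of the $Y_\tau$ with no leg of length strictly between $d$ and $n-d$. It consists of all square-integrable functions of the planted Gaussians with that property. Adding or removing a root changes no leg, unless the tree is a path rooted at one end. In that case the length changes by one. So $I+I^*$ maps $\mathcal H_d$ into $\mathcal H_{d+1}$, and the bins of $\sigma^+$ of depth $d$ lie in $\mathcal H_d$.

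Let $\Theta$ multiply $Y_\tau$ by $-1$ for each leg longer than $k$. This operator is induced by sign changes of the independent Gaussians. It therefore preserves expectations and commutes with pointwise maps. It sends $\sigma^+$ to $\sigma^-$. It commutes with $I+I^*$ on every basis vector except $g^k$ and $g^{k+1}$, and these two are orthogonal to $\mathcal H_{k-1}$. By induction, $\Theta$ sends each bin of $\sigma^+$ of depth at most $k$ to the corresponding bin of $\sigma^-$. This proves (a).

(b) The equality is spin-flip symmetry. For the inequality, consider the limit of (5) started at $\sigma^+$. Write

$$z^j=Im^j+y^j,\qquad y^j=I^*m^j-R^jm^{j-1}.$$

Initially $y^0=\alpha^0g^{n-1}$, with $\alpha^0=\sqrt{2/\pi}$. Suppose that $y^j(t)$ lies in the span of $g^0,\dots,g^{n-1}$. Then $(g^n,z^j)$ is jointly Gaussian. By Gaussian integration by parts, the projection of $m^{j+1}$ onto the range of $I$ is

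$$R^{j+1}(z^j-\mathbb Ez^j)+\alpha^{j+1}g^n,\qquad\alpha^{j+1}=\frac{\mathbb E[\mu(+,x^j)-\mu(-,x^j)\mid g^n=0]}{\sqrt{2\pi}}.$$

Applying $I^*$ gives $y^{j+1}=R^{j+1}I^*y^j+\alpha^{j+1}g^{n-1}$, which continues the induction. The coefficient of $g^0$ is the mean of $z^j$. For $j\ge n-1$ it is therefore

$$\mathbb Ez^j=R^jR^{j-1}\cdots R^{j-n+2}\,\alpha^{j-n+1}.\tag{26}$$

With probability $e^{-t}$ the spin is not refreshed before $t$. Hence $\alpha^j(t)\ge(4e^{-t}-2)/\sqrt{2\pi}\ge\frac12$ for small $t$.

For $0\le\lambda\le1$, let $x^{j,\lambda}$ be the data $x^j$ with the mean of $z^j$ multiplied by $\lambda$. The representation of $A$ in Lemma 3 gives

$$\mathbb EA(t,s;\sigma^+,x^{j,\lambda})=\mathbb E\,b'\big(z^{j,\lambda}(s)+\eta(s)\big)+O(t).$$

The argument of $b'$ has a second moment bounded independently of $j,n,\lambda$, and $b'>0$. So this mean response is at least some $\gamma>0$ for $s\le t\le t_0$. Taking $\lambda=1$ shows that each kernel in (26) is at least $\gamma$.

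At $\lambda=0$ the mean of $\mu$ vanishes by spin-flip symmetry. Integrating in $\lambda$ and using (26),

$$\mathbb Em^{j+1}(t)\ge\gamma\int_0^t\mathbb Ez^j(s)\,ds\ge\frac{(\gamma t)^n}{2\,n!}.$$

Theorem 1, with $j$ sufficiently large, completes the proof. ∎

---

In the toy model of [7] the closure was least reliable at long times. To study these we use its canonical form, a maximum-entropy moment closure in the sense of [17].

Fix $J$. Let $\pi$ be the Gibbs measure and $F_0$ the energy per spin. Enumerate the finite products of order parameters as $F_1,F_2,\dots$. Let $p_t$ be the true law of the spins, started from any $p_0$ of full support. The canonical closure at level $\ell$ is

$$q_t\propto\exp\Big(N\sum_{r=0}^\ell\lambda_r(t)F_r\Big),\qquad\frac d{dt}q_t(F_r)=q_t(LF_r),\qquad q_0(F_r)=p_0(F_r)\quad(r\le\ell).\tag{27}$$

For long times we use the modified log-Sobolev inequality

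$$q\big(L\log(q/\pi)\big)\le-\gamma_0\,{\rm KL}(q\,|\,\pi)\qquad\text{for all }q,\tag{28}$$

where ${\rm KL}$ is relative entropy and $\gamma_0>0$ is independent of $N$. It holds with probability tending to one for $\beta<1/4$ [18, Theorem 12]. Wang has extended the range to $\beta<1/2$ [19, Section 4].

**Theorem 4.** *Equations (27) determine a unique $q_t$ for all $t\ge0$. For every $\beta$ and $T$, and for $f$ as in (2) or any order parameter,*

$$\lim_{\ell\to\infty}\limsup_{N\to\infty}\ \sup_{J\in\mathcal J_N}\ \sup_{p_0}\ \sup_{t\le T}|q_t(f)-p_t(f)|=0.$$

*If the supremum is restricted to matrices that also satisfy (28), the same holds with $T=\infty$.*

*Proof.* The measures in (27) are smoothly parametrized by their moments. These range over the relative interior of the convex hull of the values of $F=(F_0,\dots,F_\ell)$. So (27) is a smooth differential equation there. If $\psi$ is affine and non-negative on the hull, then $L\psi(F)\ge-N\psi(F)$. Hence $q_t(\psi(F))\ge e^{-Nt}q_0(\psi(F))$, and the boundary is not reached in finite time.

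Given $\epsilon$, take $k$ large and approximate the function $G$ constructed above by a polynomial $P(t,\omega)$ in the $C^1$ norm. We may then assume that $|P(0,\Omega)-f|\le\epsilon$ and $|LP-\dot P|\le\epsilon$ for large $N$. For large $\ell$, each $P(t,\Omega)$ lies in the span of $1,F_1,\dots,F_\ell$. The functions $q_s(P(t-s,\Omega))$ and $p_s(P(t-s,\Omega))$ then agree at $s=0$, and both have derivatives bounded by $\epsilon$. Thus $|q_t(f)-p_t(f)|\le2(1+T)\epsilon$.

Now assume (28). The function $\log(q_t/\pi)$ lies in the span of $1,F_0,\dots,F_\ell$, so

$$\frac d{dt}{\rm KL}(q_t|\pi)=q_t\big(L\log(q_t/\pi)\big)\le-\gamma_0\,{\rm KL}(q_t|\pi).$$

The same holds for $p_t$. Both relative entropies are initially $O(N)$.

By Lemma 2, $\sum_j(\nabla_jf)^2\le K'/N$. Reversibility and (28) then give ${\rm KL}(q|\pi)\le K'\lambda^2/N$ for $q\propto e^{\lambda f}\pi$. Herbst's argument turns this into $\log\pi(e^{\lambda(f-\pi(f))})\le K'\lambda^2/N$. The entropy inequality now gives $|q(f)-\pi(f)|^2\le K'\,{\rm KL}(q|\pi)/N$ for every $q$. Consequently

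$$|q_t(f)-p_t(f)|\le K'e^{-\gamma_0t/2},$$

with $K'$ independent of $\ell$. Combining this with the result for bounded times proves the last assertion. ∎

---

We set out to decide whether the CS procedure is a systematic approximation to spin-glass dynamics. For the SK model it is: the closures converge at every positive temperature and from every initial state, although no finite depth is exact. Because the estimates are uniform in the initial state, they apply equally after an arbitrarily long waiting time. Whatever an aged system remembers that matters over the next bounded interval can be read from its present order parameters, with an error that falls factorially with their depth.

The convergence does not rely on equipartition being true, since any weighting of the shells gives the same limit. We have not estimated how many order parameters are needed at a given depth, nor justified evaluating the shell averages with a replica-symmetric ansatz. The lower bound uses specially prepared states, so the error from a uniformly random start may be smaller. Whether the convergence is uniform in time in the spin-glass phase remains open.
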